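# The Critical Number of Terms in Trigonometric Series Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how fast the number $m$ of series terms may grow before the quantile regression process at a point loses its centered Gaussian limit. We consider one periodic covariate, the trigonometric basis and $m\asymp n^\gamma$, under the usual density conditions for triangular arrays and with negligible approximation error. Suppose that, at each quantile level, the product of the design density and the conditional density varies by a factor of at most $\kappa>1$. Then the critical exponent is
$$\gamma_*(\kappa)=\frac{\pi}{2(\pi-\beta)},\qquad \tan\beta-\beta=\frac{\pi}{\kappa-1},\quad 0<\beta<\frac\pi2 .$$
It takes every value between $1/2$ and $1$. For $\gamma<\gamma_*(\kappa)$, the process converges weakly whenever the covariance of its linear term converges. For $\gamma_*(\kappa)<\gamma<1$, we construct design densities, depending on $n$, under which the normalized estimator diverges in probability although the response is independent of the covariate. The case $\gamma=\gamma_*(\kappa)$ is left open.

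**MSC subject classifications:** Primary 62G20, 62G08; secondary 42C05.
**Keywords and phrases:** Bahadur representation, leverage, quantile regression process, series estimation.

## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) describes a conditional distribution through its quantile curves $Q(x;\tau)$. Inference across quantile levels rests on weak convergence of the quantile regression process. When $Q(\cdot;\tau)$ is fitted with $m$ basis functions, the limit theorems restrict the growth of $m$, and it is natural to ask which restrictions are real.

Chao, Volgushev and Cheng (2017), henceforth CVC, give two sufficient conditions. Their general Theorem 2.1 needs $m^4(\log n)^3=o(n)$ for the trigonometric basis, essentially as in Belloni et al. (2019). For B-splines, their Theorem 2.4 needs only $m^2(\log n)^6=o(n)$. The gain comes from their Condition (L), which asks for local support and for a bounded $L^1$-norm of the influence function. Their Remark 2.5 raises the question of other bases. Cattaneo, Feng and Shigida (2024) also work with local bases. Up to logarithms, their estimation results need $m^2=o(n)$ in general and $m=o(n)$ for unconnected piecewise polynomials.

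These results suggest a barrier at $n^{1/2}$ or at $n$. We show that, for a given density ratio, the barrier for the trigonometric basis lies strictly between them. Our contributions are as follows.

1. **An example of failure.** For $\gamma_*(\kappa)<\gamma<1$, Theorem 2.2 gives a triangular array in which $Y$ is independent of $X$, yet the error exceeds its nominal order $\sqrt{m/n}$ by a power of $n$ with probability tending to one. There is no approximation error in the example. The effect is therefore different from the role of Lebesgue constants in least squares series estimation (Belloni et al., 2015), where they multiply the approximation error. It is a second-order bias driven by the leverages. Such a bias is known for smooth M-estimators from Huber (1973) and Mammen (1989), and it has a counterpart in panel quantile regression (Arellano, Higgins and Weidner, 2026). We construct a design whose leverages resonate with the influence function.

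2. **A matching limit theorem.** Theorem 2.1 proves process convergence for every $\gamma<\gamma_*(\kappa)$, under the undersmoothing and covariance conditions of CVC. This raises their exponent $1/4$ to its optimal value, which always exceeds $1/2$.

3. **A Bahadur representation without local support.** Theorem 3.1 gives a representation for the trigonometric basis that is uniform in $x$ and $\tau$. Its growth condition involves only $m/n$ and the $L^1$-norm from Condition (L).

The proofs combine leave-one-out analysis (El Karoui et al., 2013), stability under deletion of an observation (Bousquet and Elisseeff, 2002), a moment argument in the style of Chatterjee (2007), and a continuity argument of the kind used for random matrices (Erdős, Schlein and Yau, 2009).

We also need an auxiliary bound on weighted Fourier projections, which is related to Steklov's problem on orthogonal polynomials. For weights bounded above and below, Denisov (2018) proves lower bounds of power type in that problem and gives upper bounds due to Nazarov. Those exponents do not match, so Appendix B proves the bound we need. The use of Fejér means of $(1-z)^\vartheta$ in our design is taken from Denisov's construction, which builds on Aptekarev, Denisov and Tulyakov (2016).

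Section 2 states the convergence and divergence results. Section 3 presents the Bahadur representation and the kernel estimates. The proofs are in the appendices.

**Notation.** We identify $\mathbb T=\mathbb R/2\pi\mathbb Z$ with $[-\pi,\pi)$. Integrals without a differential, densities on $\mathbb T$ and the measure $|S|$ refer to normalized Lebesgue measure. The space of real trigonometric polynomials of degree at most $N$ is $\mathcal P_N$. We put $m=2N+1$, $\sigma=\sqrt{m/n}$ and $\rho_\tau(u)=(\tau-\mathbf 1\{u\le0\})u$. The set $\mathcal T$ is a compact subinterval of $(0,1)$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$.

## 2. Weak Convergence Results

### 2.1. Convergence Below the Critical Exponent

Let $(X_i,Y_i)$, $i\le n$, be i.i.d. in $\mathbb T\times\mathbb R$. As in CVC, their law may depend on $n$. The estimator is any measurable choice
$$\widehat Q(\cdot;\tau)\in\operatorname*{argmin}_{g\in\mathcal P_N}\sum_{i=1}^n\rho_\tau(Y_i-g(X_i)).$$
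It corresponds to the basis $\mathbf Z(x)=(1,\sqrt2\cos x,\sqrt2\sin x,\dots,\sqrt2\sin Nx)^\top$, for which $\|\mathbf Z(x)\|^2=m$. We impose the following conditions, with bounds uniform in $n$.

(A1) $X$ has a density $f_X$ that is bounded above and away from zero.

(A2) $F_{Y|X}(y|x)$ is twice differentiable in $y$, with bounded derivatives $f_{Y|X}$ and $f'_{Y|X}$.

(A3) On $\mathbb T\times\mathcal T$, the function $Q(x;\tau)$ is bounded and $f_{Y|X}(Q(x;\tau)|x)$ is bounded away from zero.

These imply the conditions with the same labels in CVC. Define
$$w_\tau(x)=f_X(x)f_{Y|X}(Q(x;\tau)|x),\qquad J_m(\tau)=\int w_\tau\mathbf Z\mathbf Z^\top,\qquad K_\tau(x,x')=\mathbf Z(x)^\top J_m(\tau)^{-1}\mathbf Z(x').$$
Thus $K_\tau$ is the reproducing kernel of $\mathcal P_N$ in $L^2(w_\tau)$. We use the centering in equation (2.7) of CVC, namely $Q_n(x;\tau)=\int K_\tau(x,\cdot)w_\tau Q(\cdot;\tau)$, and put $\widetilde c_n=\sup_{x,\tau}|Q_n-Q|$.

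Conditions (A1)–(A3) imply the next condition for some $\kappa>1$.

(R$_\kappa$) For all $n$ and $\tau\in\mathcal T$, $\sup_xw_\tau(x)\le\kappa\inf_xw_\tau(x)$.

With $\beta\in(0,\pi/2)$ solving $\tan\beta-\beta=\pi/(\kappa-1)$, set
$$\theta(\kappa)=\frac12-\frac\beta\pi,\qquad \gamma_*(\kappa)=\frac1{1+2\theta(\kappa)}.\tag{2.1}$$
The map $\theta$ is an increasing bijection from $(1,\infty)$ onto $(0,1/2)$. For $\kappa=2,10,100$, the values of $\gamma_*$ are about $0.88$, $0.70$ and $0.58$.

**Theorem 2.1.** *Assume (A1)–(A3), (R$_\kappa$), $\widetilde c_n=o(\sigma)$, and $m\asymp n^\gamma$ with $0<\gamma<\gamma_*(\kappa)$. Fix $x_0\in\mathbb T$ and suppose that*
$$\Gamma(\tau_1,\tau_2)=\lim_{n\to\infty}m^{-1}\mathbb E[K_{\tau_1}(x_0,X)K_{\tau_2}(x_0,X)]\,(\tau_1\wedge\tau_2-\tau_1\tau_2)\tag{2.2}$$
*exists for all $\tau_1,\tau_2\in\mathcal T$. Then*
$$\sqrt{n/m}\,\{\widehat Q(x_0;\cdot)-Q(x_0;\cdot)\}\rightsquigarrow\mathbb G\quad\text{in }\ell^\infty(\mathcal T),\tag{2.3}$$
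*where $\mathbb G$ is a centered Gaussian process with covariance $\Gamma$.*

The proof is in Section A.3.

### 2.2. Divergence Above the Critical Exponent

**Theorem 2.2.** *Let $\kappa>1$, $\tau_0\in\mathcal T$, and $m\asymp n^\gamma$ with $\gamma_*(\kappa)<\gamma<1$. There are $\delta>0$, a fixed law for $Y$ with a smooth positive density, and design densities $f_{X,n}$ with the following properties. If $Y$ is independent of $X$, then (A1)–(A3) and (R$_\kappa$) hold, $\widetilde c_n=0$, and the limit (2.2) exists at $x_0=0$, but*
$$P\Big(\sqrt{n/m}\,|\widehat Q(0;\tau_0)-Q(0;\tau_0)|\ge n^\delta\Big)\to1.$$

The proof is in Section A.4. In this example, every interval centered at $\widehat Q(0;\tau_0)$ with length $O_P(\sigma)$ has coverage tending to zero.

Since $\gamma_*(\kappa)$ exceeds $1/2$ and decreases to $1/2$, the two theorems also cover the case where no particular $\kappa$ is specified.

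**Corollary 2.3.** *Let $m\asymp n^\gamma$ with $0<\gamma<1$. The convergence (2.3) holds for all arrays satisfying (A1)–(A3), $\widetilde c_n=o(\sigma)$ and (2.2) if and only if $\gamma\le1/2$.*

**Remark 2.4.** The densities $f_{X,n}$ are smooth for each $n$ but oscillate on the scale $1/m$. We do not claim divergence for a single fixed design density, and we do not decide the case $\gamma=\gamma_*(\kappa)$.

## 3. Bahadur Representations

### 3.1. A Representation in Terms of the Lebesgue Constant

Define
$$L_n(x;\tau)=\frac1n\sum_{i=1}^nK_\tau(x,X_i)\big(\tau-\mathbf 1\{Y_i\le Q(X_i;\tau)\}\big),\qquad \Lambda_n=\sup_{x,\tau}\int|K_\tau(x,\cdot)|.$$
Condition (L) of CVC requires the analogue of $\Lambda_n$ to be bounded. Here it may grow.

**Theorem 3.1.** *Assume (A1)–(A3), $m\asymp n^\gamma$ with $0<\gamma<1$, $\widetilde c_n=O(\sigma)$, and $\Lambda_n\sigma=O(n^{-\varepsilon})$ for some $\varepsilon>0$. Then, for some $\delta>0$,*
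$$\sup_{x\in\mathbb T,\ \tau\in\mathcal T}|\widehat Q(x;\tau)-Q_n(x;\tau)-L_n(x;\tau)|=O_P(n^{-\delta}\sigma).$$

### 3.2. Kernel Bounds and a Resonant Design

**Proposition 3.2.** *Under (A1)–(A3) and (R$_\kappa$), uniformly in $x$, $\tau$ and measurable $S\subset\mathbb T$,*
$$\int_S|K_\tau(x,\cdot)|\lesssim(1+m|S|)^{\theta(\kappa)}.$$
*In particular, $\Lambda_n\lesssim m^{\theta(\kappa)}$.*

A large $\Lambda_n$ does not by itself produce a bias. When $Y$ is independent of $X$, the quadratic term of the score has mean proportional to the projection of the leverage function $x\mapsto K_\tau(x,x)/n$. That particular function has to be amplified. In the next design it oscillates at frequency $N+1$, just outside the fitted band.

**Proposition 3.3.** *Fix $\kappa_1>1$ and $\alpha\in(0,1/4]$. Put $\vartheta=\theta(\kappa_1)$ and $d=\lfloor m/\log m\rfloor$. For all large odd $m$ there is a smooth probability density $w$ with $\sup w/\inf w\le\kappa_1(1+\alpha)^2/(1-\alpha)^2$ such that the reproducing kernel $K$ of $\mathcal P_N$ in $L^2(w)$ satisfies, uniformly in $x$,*
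$$|K(0,x)|\lesssim\min\{m,\ (1+d|x|)^\vartheta/|x|\},\tag{3.1}$$
$$K(x,x)=m\,\frac{1-\alpha\cos((N+1)x)}{1-\alpha^2}+o(m).\tag{3.2}$$
*Moreover,*
$$\int K(0,x)K(x,x)w(x)\gtrsim m\,d^\vartheta.\tag{3.3}$$

Both propositions are proved in Appendix B.

# APPENDIX A: Proofs for Convergence and Divergence

**Additional notation.** We fix $\tau$ and suppress it, and we take $n$ large throughout. Put $\Lambda(x)=\int|K(x,\cdot)|$. Since $w$ lies between positive constants,
$$K(x,x)\asymp m,\qquad |K|\lesssim m,\qquad \int K(x,\cdot)^2\lesssim m,\qquad \Lambda(x)\gtrsim1.$$
Fix $\delta>0$ with $\sigma\lesssim n^{-3\delta}$, and put $h=n^\delta\sigma^2$. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$, uniformly in $\tau$ and the other indices. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

Extend the sample to $n^3$ observations from the same law. For $n\le k\le n^3$, let $\widehat g_k$ be the minimizer of least $L^2$-norm based on the first $k$ observations, and let $L_k$ be the corresponding linear term. The quantities $m$, $\sigma$ and $h$ do not change with $k$.

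By (A2) and (A3), there is $y_0>0$ such that $f_{Y|X}(y|x)$ is bounded away from zero for $|y-Q(x)|\le2y_0$. Let $\mathcal G=\{g\in\mathcal P_N:\|g-Q\|_\infty\le y_0\}$.

## A.1. Stability and a Leave-One-Out Identity

**Lemma A.1.** *There is an event $\Omega$, holding w.o.p., on which the following hold for every $g\in\mathcal G$.*

*(a) Every arc of length $1/m$ contains at least nine $X_i$, $i\le n$, with $0<Y_i-g(X_i)<h/4$, and at least nine with $0<g(X_i)-Y_i<h/4$.*

*(b) Every arc of length $(\log n)/m$ contains at most $40\log n$ of the $X_i$, $i\le n^3$, with $Y_i=g(X_i)$.*

**Proof.** Put $\ell=\log n$ and $j_n=\lceil7\ell\rceil$. Choose $O(m)$ arcs of length $2\ell/m$ such that every arc of length $\ell/m$ lies in one of them. On such an arc with center $x_0$, consider $t\mapsto g(x_0+t\ell/m)$ for $|t|\le1$. By Bernstein's inequality for polynomials, its $j$th derivative is bounded by $\|g\|_\infty(\ell/2)^j$.

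Keep the first $j_n$ Taylor terms and round the coefficients to multiples of $n^{-6}$. As $\mathcal G$ is uniformly bounded, this gives a deterministic family of at most $n^{8j_n}$ polynomials that approximates every $g\in\mathcal G$ on the arc within $n^{-5}$.

The probability that $5j_n$ of the $n^3$ observations lie within $n^{-5}$ of a given polynomial is at most $(Cn^{-2})^{5j_n}\le n^{-9j_n}$. A union bound gives (b).

For (a), divide $\mathbb T$ into $13m$ equal cells, so that every arc of length $1/m$ contains a cell. Fix a cell and an approximating polynomial $p$. The number of $i\le n$ with $X_i$ in the cell and $h/16<\pm(Y_i-p(X_i))<h/8$ is binomial with mean $\gtrsim nh/m=n^\delta$. It is below nine with probability at most $e^{-cn^\delta}$, and a union bound applies again. □

Let $\mathcal L$ be the sum of check losses over a sample, and let $g$ minimize it. The first-order condition provides $a_i\in[0,1]$, equal to $\mathbf 1\{Y_i\le g(X_i)\}$ whenever $Y_i\ne g(X_i)$, such that
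$$\sum_i(a_i-\tau)p(X_i)=0\qquad\text{for all }p\in\mathcal P_N.\tag{A.1}$$

**Lemma A.2.** *Let $\mathcal L$ be based on the first $k\ge n$ observations with at most one deleted. Suppose that $\Omega$ holds and that $g\in\mathcal G$ minimizes $\mathcal L$ over $\mathcal P_N$. If $\mathcal D$ is 1-Lipschitz for $\|\cdot\|_\infty$, then every minimizer of $\mathcal L+\mathcal D$ is within $h$ of $g$ in that norm.*

**Proof.** Let $p\in\mathcal P_N$ have $\|p\|_\infty\ge h$. By (A.1), $\mathcal L(g+p)-\mathcal L(g)$ is the sum of the nonnegative terms
$$\rho_\tau(Y_i-g(X_i)-p(X_i))-\rho_\tau(Y_i-g(X_i))-(a_i-\tau)p(X_i).$$
Such a term equals $|g(X_i)+p(X_i)-Y_i|$ when $Y_i$ lies strictly between the two curves. By Bernstein's inequality, $|p|\ge\|p\|_\infty/2$ on an arc of length $1/m$. Lemma A.1(a) then supplies eight terms of size at least $\|p\|_\infty/4$. Hence $\mathcal L(g+p)-\mathcal L(g)\ge2\|p\|_\infty$, so $g+p$ does not minimize $\mathcal L+\mathcal D$. □

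Fix $k$, and write $\widehat g=\widehat g_k$ and $L=L_k$. Let $\widehat g^{(i)}$ be the least-norm minimizer without observation $i$, and put $\widetilde g=\widehat g^{(1)}$. Define
$$B(x;g)=\int K(x,\cdot)\big[f_X\{F_{Y|X}(g(\cdot)|\cdot)-\tau\}-w(g-Q)\big],$$
$$I(x)=\frac1k\sum_{i\le k}K(x,X_i)\big(\tau-\mathbf 1\{Y_i\le\widehat g^{(i)}(X_i)\}\big),$$
$$T(x)=\widetilde g(x)-Q_n(x)-L(x)+B(x;\widetilde g)+I(x).$$
By (A2), $|B(x;g)|\lesssim\int|K(x,\cdot)|(g-Q)^2$.

**Lemma A.3.** *(a) On $\Omega\cap\{\widehat g\in\mathcal G\}$, for any partition of $\mathbb T$ into arcs $\Delta$ of length at most $(\log n)/m$,*
$$|I(x)|\le\frac{40\log n}n\sum_\Delta\sup_\Delta|K(x,\cdot)|.\tag{A.2}$$
*In particular, $|I(x)|\lesssim h\Lambda(x)$.*

*(b) For each $x$ there is a random variable $\eta$ with $|T(x)|+|\eta|\lesssim m$ and*
$$\mathbb E\big[|\eta|\,\big|\,(X_i,Y_i)_{i\ge2}\big]\lesssim\int|K(x,\cdot)||\widetilde g-Q|$$
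*that has the following property. If $\Psi$ is a bounded symmetric function of the $k$ observations, and $\widetilde\Psi$ is a bounded function of observations $2,\dots,k$, then*
$$\mathbb E[T(x)\Psi]=\mathbb E[\eta(\Psi-\widetilde\Psi)].\tag{A.3}$$

**Proof.** (a) Apply the subgradient inequality at $\widehat g$ to the loss without observation $i$, and use (A.1). Since $\widehat g^{(i)}$ minimizes that loss,
$$(a_i-\tau)(\widehat g^{(i)}-\widehat g)(X_i)\ge0.$$
Thus $a_i=\mathbf 1\{Y_i\le\widehat g^{(i)}(X_i)\}$ whenever $Y_i\ne\widehat g(X_i)$. By (A.1), we may replace $\tau$ with $a_i$ in $I(x)$. Only interpolated observations remain, and Lemma A.1(b) gives (A.2).

For $m$ equal arcs and $p\in\mathcal P_N$, the $L^1$ Bernstein inequality gives $\sum_\Delta\sup_\Delta|p|\lesssim m\int|p|+\int|p'|\lesssim m\int|p|$. This proves the second claim.

(b) Let $\xi_i=K(x,X_i)(\mathbf 1\{Y_i\le\widehat g^{(i)}(X_i)\}-\mathbf 1\{Y_i\le Q(X_i)\})$. The conditional mean of $\xi_1$ given the other observations is $\bar\xi=\widetilde g(x)-Q_n(x)+B(x;\widetilde g)$. Hence $T(x)=\bar\xi-k^{-1}\sum_i\xi_i$.

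Take $\eta=\bar\xi-\xi_1$. Symmetry gives $\mathbb E[T(x)\Psi]=\mathbb E[\eta\Psi]$, and conditioning gives $\mathbb E[\eta\widetilde\Psi]=0$. The bounds follow from $|K|\lesssim m$ and (A1)–(A2). □

## A.2. A Bound on the Remainder

The next lemma allows different accuracies on two parts of the circle. This is needed for Theorem 2.2.

**Lemma A.4.** *Assume (A1)–(A3) and $\widetilde c_n=O(\sigma)$. Suppose that the population check loss has a minimizer $g^\circ$ over $\mathcal P_N$ with $\|g^\circ-Q\|_\infty=O(\sigma)$. Let $r,s$ be nonrandom functions that are constant on a measurable set $U$ and on its complement, and put $\underline r=\min r$. Suppose that, uniformly in $x$:*

*(i) $s(x)\ge n^{-\delta}\sigma$ and $n^\delta\max\{\sigma,s(x)\}\le r(x)\le n^{-\delta}$;*

*(ii) $h\Lambda(x)+\int|K(x,\cdot)|r^2\lesssim n^{-\delta}s(x)$;*

*(iii) $h\int|K(x,\cdot)|r\lesssim n^{-\delta}s(x)\min\{s(x),\underline r\}$.*

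*Then, w.o.p., $|\widehat g_n-Q_n-L_n|\le3s$, $|L_n|\le\sigma\log n$ and $|\widehat g_n-Q|\le r$ on $\mathbb T$.*

**Proof.** Put $\nu(g)=\sup_x|g(x)-Q(x)|/r(x)$ and $R_k=\widehat g_k-Q_n-L_k$.

**Step 1: one point and one sample size.** Fix $k$ and $x$, and let
$$V=\min\{1,\ (R_k(x)/s(x)-1)_+,\ (3-\nu(\widehat g))_+\}.$$
Define $\widetilde V$ in the same way, with $\widetilde g$ in place of $\widehat g$ and with the first summand of $L$ removed. If $V>0$ or $\widetilde V>0$, then $\widehat g$ or $\widetilde g$ belongs to $\mathcal G$. By Lemma A.2, on $\Omega$,
$$|V-\widetilde V|\le\epsilon\,\mathbf 1\{\nu(\widetilde g)\le4\},\qquad \epsilon:=\frac{Ch}{\min\{s(x),\underline r\}}\lesssim n^{-\delta}.$$
On $\Omega\cap\{V>0\}$, condition (ii) and Lemma A.3(a) give $T(x)\ge s(x)/2$.

Apply (A.3) with $\Psi=V^p$ and $\widetilde\Psi=\widetilde V^p$, where $p$ is a fixed positive integer. On $\Omega$,
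$$|\Psi-\widetilde\Psi|\le p\epsilon(\widetilde V+\epsilon)^{p-1}\mathbf 1\{\nu(\widetilde g)\le4\},$$
and the right side does not involve the first observation. Therefore, up to negligible terms,
$$\frac{s(x)}2\,\mathbb EV^p\le Cp\,\epsilon\Big(\int|K(x,\cdot)|r\Big)\mathbb E(V+2\epsilon)^{p-1}.$$
By (iii), $\|V\|_p^p\lesssim n^{-\delta}(\|V\|_p+n^{-\delta})^{p-1}$, so $\|V\|_p\lesssim n^{-\delta}$. Since $p$ is arbitrary, $P(V=1)$ is negligible. The same argument applies to $-R_k$. Thus
$$P\big(|R_k(x)|\ge2s(x),\ \nu(\widehat g_k)\le2\big)\quad\text{is negligible.}$$

**Step 2: all points.** If $\nu(\widehat g_k)\le2$, then $R_k\in\mathcal P_N$ is $O(m)$ and has Lipschitz constant $O(m^2)$. Apply Step 1 on $n^{-4}$-dense subsets of $U$ and $U^c$ of cardinality $O(n^4)$. Bernstein's tail inequality on the same grids gives $\|L_k\|_\infty\le\sigma\log n$ w.o.p. Using (i), we obtain that w.o.p., for all $n\le k\le n^3$,
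$$\nu(\widehat g_k)\le2\ \Longrightarrow\ |R_k|\le3s\text{ on }\mathbb T\ \Longrightarrow\ \nu(\widehat g_k)\le1.\tag{A.4}$$

**Step 3: descent in the sample size.** If $p\in\mathcal P_N$ and $\|p\|_\infty=\sigma$, the population excess loss of $g^\circ+p$ is $\gtrsim\int p^2\ge\sigma^2/m=1/n$. The loss differences are bounded by one and are 1-Lipschitz in $p$. By Hoeffding's inequality, their average over $n^3$ observations deviates from its mean by more than $c/n$ with probability at most $2e^{-c'n}$. The sphere $\|p\|_\infty=\sigma$ has an $n^{-2}$-net of size $e^{O(m\log n)}=e^{o(n)}$.

Convexity now gives $\|\widehat g_{n^3}-g^\circ\|_\infty\le\sigma$ w.o.p., so $\nu(\widehat g_{n^3})\le1$. On $\Omega$, Lemma A.2 shows that $\nu(\widehat g_k)\le1$ implies $\nu(\widehat g_{k-1})\le2$. Together with (A.4), this carries the bound down to $k=n$. □

## A.3. Proofs of Theorems 3.1 and 2.1

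**Proof of Theorem 3.1.** Choose $\delta$ with $\Lambda_n\sigma\le n^{-10\delta}$. The constants $r=n^\delta\sigma$ and $s=n^{-\delta}\sigma$ satisfy (i)–(iii).

On the ball $\{g\in\mathcal P_N:\|g-Q_n\|_\infty\le\sigma\}$ we have $\|B(\cdot;g)\|_\infty\lesssim\Lambda_n\sigma^2=o(\sigma)$. By Brouwer's theorem, $g\mapsto Q_n-B(\cdot;g)$ has a fixed point $g^\circ$ in this ball. The fixed point equation says that the population score at $g^\circ$ is orthogonal to every $K(x,\cdot)$. Thus $g^\circ$ is a population minimizer, and Lemma A.4 applies.

A union bound gives the assertion on a grid in $\mathcal T$ of mesh $n^{-3}$. Moving $\tau$ to the nearest grid point changes the objective by a 1-Lipschitz function. By Lemma A.2, every minimizer at $\tau$ is within $h$ of the minimizer at that grid point.

By (A2)–(A3), $Q$, $w_\tau$ and $J_m(\tau)^{-1}$ are uniformly Lipschitz in $\tau$. Hence $K_\tau$ and $Q_n$ change by $O(mn^{-3})$. With probability tending to one, no two of the uniform variables $F_{Y|X}(Y_i|X_i)$, $i\le n$, are within $n^{-3}$ of each other. Then at most one indicator in $L_n$ changes, so $L_n$ changes by $O(m/n)$. All these changes are $O(n^{-\delta}\sigma)$. □

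**Proof of Theorem 2.1.** Proposition 3.2 gives $\Lambda_n^2\sigma^2\lesssim n^{\gamma/\gamma_*(\kappa)-1}$, so Theorem 3.1 applies. Section A.1.2 and Lemma A.3 of CVC show that $\sigma^{-1}L_n(x_0;\cdot)\rightsquigarrow\mathbb G$ in $\ell^\infty(\mathcal T)$ whenever their (A1)–(A3) hold, $m(\log n)^2=o(n)$, and the limit (2.2) exists. Since $\widetilde c_n=o(\sigma)$, (2.3) follows. □

## A.4. Proof of Theorem 2.2

**Step 1: the model.** Put $\theta_0=(1-\gamma)/(2\gamma)$. Then $\sigma\asymp m^{-\theta_0}$ and $0<\theta_0<\theta(\kappa)$. Choose $\delta>0$ such that
$$\theta_0+11\delta/\gamma<\theta(\kappa),\qquad \sigma^{\theta_0/3}\lesssim n^{-111\delta}.\tag{A.5}$$
Choose $\kappa_1$ with $\vartheta=\theta(\kappa_1)=\theta_0+10\delta/\gamma$. Then choose $\alpha$ so small that $\kappa_2=\kappa_1(1+\alpha)^2/(1-\alpha)^2$ satisfies $\theta(\kappa_2)\le\theta_0+11\delta/\gamma$. In particular, $\kappa_2<\kappa$.

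Let $f_X$ be the density in Proposition 3.3. Let $Y$ be independent of $X$, with a smooth positive density that has Gaussian tails, and with
$$F_Y(y)=\tau_0+y+\lambda y^2\quad\text{near }y=0.$$
The constant $\lambda>0$ is chosen in Step 3. Conditions (A1)–(A3) and (R$_{\kappa_2}$) hold. Each $Q(\cdot;\tau)$ is constant, so $\widetilde c_n=0$. The kernels $K_\tau$ are fixed multiples of the kernel $K$ in Proposition 3.3, so (3.2) implies that (2.2) exists at $x_0=0$.

From now on $\tau=\tau_0$. Then $Q=Q_n=g^\circ=0$ and $w=f_X$. Put $\Lambda_*=d^\vartheta$. Propositions 3.2 and 3.3 give
$$\Lambda(0)\lesssim\Lambda_*,\qquad \Lambda_*\sigma=n^{10\delta+o(1)},\qquad \Lambda_n\sigma\lesssim n^{11\delta}.$$

**Step 2: the linear approximation holds on most of the circle.** Let $\varphi$ be the orthonormal polynomial of degree $m$ on the unit circle for the weight $w$. The Christoffel–Darboux formula (Simon, 2005, Theorem 2.2.7) gives
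$$|K(x,x+t)|\le\frac{|\varphi(e^{ix})\varphi(e^{i(x+t)})|}{|\sin(t/2)|}.$$
By Cauchy–Schwarz, the integral of the left side over $x$ is $\lesssim\min\{m,1/|t|\}$. Hence $\int\Lambda\lesssim\log m$.

The set $U=\{x:\Lambda(x)\le\sigma^{-1/2}\}$ therefore has $|U^c|\le\sigma^{1/3}$. By Proposition 3.2 and (A.5),
$$\sup_x\int_{U^c}|K(x,\cdot)|\lesssim m^{\theta(\kappa_2)}\sigma^{\theta_0/3}\lesssim\sigma^{-1}n^{-100\delta}.\tag{A.6}$$
We apply Lemma A.4 with
$$(r,s)=(\sigma n^{14\delta},\sigma n^{-\delta})\ \text{ on }U,\qquad (r,s)=(\sigma n^{41\delta},\sigma n^{40\delta})\ \text{ on }U^c.$$
Condition (i) is immediate. For $x\in U$, the left sides of (ii) and (iii) are $O(\sigma^{3/2}n^{82\delta})$ and $O(\sigma^{5/2}n^{42\delta})$, which suffices by (A.5). For $x\notin U$, they are $O(\sigma n^{39\delta})$, by (A.6), and $O(\sigma^2n^{53\delta})$, as required.

Now take $k=n$. Lemmas A.4 and A.2 show that w.o.p.
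$$\|\widetilde g-\widehat g\|_\infty\le h,\qquad \|L\|_\infty\le\sigma\log n,\qquad \sup_U|\widetilde g-L|\lesssim\sigma n^{-\delta},\qquad \|\widetilde g\|_\infty\lesssim\sigma n^{41\delta}.\tag{A.7}$$

**Step 3: the second-order terms.** On the event (A.7), $B(0;\widetilde g)=\lambda\int K(0,\cdot)w\widetilde g^{\,2}$. Together with (A.6), this gives
$$B(0;\widetilde g)=\lambda S+o(\Lambda_*\sigma^2),\qquad S:=\int K(0,\cdot)wL^2,$$
with a deterministic bound on the error. Since $\operatorname{Cov}(L(x),L(x'))=\tau_0(1-\tau_0)K(x,x')/n$, inequality (3.3) yields $\mathbb ES\ge c_1\Lambda_*\sigma^2$.

The fourth cumulants of $L$ are $O(m^3/n^3)$. Consequently
$$\operatorname{Var}S\lesssim n^{-2}\iint|K(0,x)K(0,x')|K(x,x')^2+\Lambda_*^2\sigma^6\lesssim\sigma^4+\Lambda_*^2\sigma^6=o(\Lambda_*^2\sigma^4).$$
The second inequality uses $2|ab|\le a^2+b^2$ and $\int K(x,\cdot)^2\lesssim m$.

Next apply (A.2) with equal arcs of length comparable to $(\log n)/m$. The envelope in (3.1) is nonincreasing in $|x|$ and has integral $O(\Lambda_*)$. Thus w.o.p.
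$$|I(0)|\le\frac{C\log n}n\Big(m+\frac{m\Lambda_*}{\log n}\Big)\le C_1\Lambda_*\sigma^2.$$
The constants $c_1$ and $C_1$ depend only on the design and on $\tau_0$, not on $\lambda$. We fix $\lambda=2C_1/c_1$.

**Step 4: divergence.** Put $s_0=\sigma n^{5\delta}$ and $\Psi=\min\{1,(2-|\widehat g(0)|/s_0)_+\}$. Define $\widetilde\Psi$ in the same way from $\widetilde g$.

By (A.7), $|\Psi-\widetilde\Psi|\le\sigma n^{-4\delta}$ w.o.p. By (A.6) and (A.7), $\mathbb E|\eta|\lesssim\Lambda_*\sigma\log n$ at $x=0$. So (A.3) gives
$$\mathbb E[T(0)\Psi]=o(\Lambda_*\sigma^2).$$
On the other hand, $|\widetilde g(0)-L(0)|\Psi\le3s_0=o(\Lambda_*\sigma^2)$ w.o.p. Step 3 therefore yields
$$\mathbb E[T(0)\Psi]\ge(\lambda c_1-C_1)\Lambda_*\sigma^2\,\mathbb E\Psi-o(\Lambda_*\sigma^2).$$
It follows that $P(|\widehat g(0)|\le s_0)\le\mathbb E\Psi\to0$. By Lemma A.2, every other minimizer is w.o.p. within $h$ of $\widehat g$. □

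# APPENDIX B: Technical Results on the Kernel

Put $D=m/2$. For a half-integer $j$, let $\mathcal P_j$ be the real span of $\cos lx$ and $\sin lx$ for $l=\frac12,\frac32,\dots,j$. Its elements change sign under $x\mapsto x+2\pi$. A nonzero element has at most $2j$ complex zeros modulo $2\pi$, counted with multiplicity.

## B.1. Proof of Proposition 3.2

After rescaling and rotation, we may assume $1\le w\le\kappa$ and $x=0$. Write $\theta=\theta(\kappa)$, and let $\phi(x)=\sin(x/2)K(0,x)\in\mathcal P_D$.

The reproducing property shows that $w\phi$ is orthogonal to $\mathcal P_{D-1}$. Thus $w\phi=2\operatorname{Re}\psi$, where $\psi$ has only frequencies $\ge D$. For $\chi\in\mathcal P_D$, the product $\chi\psi$ is a Hardy space function of $e^{i\zeta}$. For $\zeta=x_0+iy$ with $y>0$, it follows that
$$\int P_\zeta w\phi\chi=\operatorname{Re}\,2\chi(\zeta)\psi(\zeta),\qquad P_\zeta(x)=\frac{\sinh y}{\cosh y-\cos(x-x_0)}.\tag{B.1}$$
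In particular, $G=2\phi\psi$ has positive real part in the upper half-plane.

**Lemma B.1.** *For all such $\zeta$, $|\arg G(\zeta)|\le\pi\theta+8\beta e^{-my}$.*

**Proof.** Write $\epsilon=e^{-my}$, $P=P_\zeta$ and $|\arg G(\zeta)|=\pi/2-b$. We must show that $b\ge\beta(1-8\epsilon)$. We may assume $b<\beta$ and $\epsilon<1/8$.

**Step 1: an extremal polynomial.** Choose a complex number $v$ with $|\arg v|=\pi-b$, $\operatorname{Re}(vG(\zeta))=0$ and $2\epsilon|v||\phi(\zeta)|^2=1$. Consider the affine space of $\chi\in\mathcal P_D$ with $\chi(\zeta)=v\phi(\zeta)$. It is nonempty, because $\cos D\zeta$ and $\sin D\zeta$ are linearly independent over $\mathbb R$.

For $q=\phi\chi$, equation (B.1) gives $\int Pwq=0$. With $S_\pm=\int Pq_\pm$, this implies $S_-\le\kappa S_+$. Hence $\max q$ bounds a norm of $\chi$, and some $\chi$ minimizes it. Fix this $\chi$. Put $t_0=\max q>0$ and $\mathcal E=\{q=t_0\}$.

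The set $\mathcal E$ has at most $m$ points per period. The number of sign changes of $\phi$ along $\mathcal E$ over a period is odd. If it were at most $m-2$, a product $p\in\mathcal P_{D-1}$ of factors $\sin((x-t_j)/2)$ would, up to a global sign, have the sign of $\phi$ on $\mathcal E$. Subtracting a small multiple of $(\cosh y-\cos(x-x_0))p(x)$ from $\chi$ would then lower the maximum and preserve $\chi(\zeta)$.

So $\mathcal E$ has exactly $m$ points, and $\phi$ and $\chi$ alternate in sign on it. Each gap of $\mathcal E$ contains exactly one zero of $\phi$ and one of $\chi$. These zeros are simple, and there are no others.

Define $\mu(t)=\pi\int_{\{q>t\}}P$. The argument of $\chi/\phi$ is bounded and harmonic in the upper half-plane. One branch has boundary values $0$ on $\{q>0\}$ and $\pm\pi$ on $\{q<0\}$. Hence $\pi-b\le\pi-\mu(0)$, that is, $\mu(0)\le b$.

**Step 2: an upper bound on $S_+$.** For $0<t<t_0$, the polynomial $q-t$ has exactly $2m$ simple real zeros. Write $q-t=f_1f_2$ with $f_1,f_2\in\mathcal P_D$, where $f_1$ vanishes at the upcrossings $x_j$ and $f_2$ at the downcrossings. The zeros interlace, so the same boundary value argument gives $|\arg(f_2/f_1)(\zeta)|=\pi-\mu(t)$.

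For $g\in\mathcal P_D$, expanding $g/f_1$ in the partial fractions $\cot((\zeta-x_j)/2)$ gives
$$\operatorname{Im}\frac{g(\zeta)}{f_1(\zeta)}=-\frac12\sum_jP(x_j)\frac{g(x_j)}{f_1'(x_j)}.$$
First take $g=f_2$, for which all summands have the same sign. Then take $g(x)=\cos(Dx+\omega)$, with $\omega$ chosen to make $g(\zeta)/f_1(\zeta)$ purely imaginary. We obtain
$$\frac12\sum_j\frac{P|f_2|}{|f_1'|}(x_j)=\Big|\frac{f_2(\zeta)}{f_1(\zeta)}\Big|\sin\mu(t),\qquad \frac12\sum_j\frac P{|f_1'|}(x_j)\ge\frac{\sinh Dy}{|f_1(\zeta)|}.$$
By Cauchy–Schwarz,
$$\frac12\sum_j\frac P{|q'|}(x_j)\ge\frac{\sinh^2Dy}{|q(\zeta)-t|\sin\mu(t)}.$$
The same bound holds for the downcrossings, and the two left sides add up to $-\mu'(t)$. Since $|q(\zeta)|=1/(2\epsilon)$,
$$-\mu'(t)\sin\mu(t)\ge\frac1a,\qquad a:=\frac{1+2\epsilon t_0}{(1-\epsilon)^2}.$$
Integration gives $t_0\le a(1-\cos b)\le a$, and so $a\le1/(1-4\epsilon)$. Therefore
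$$\pi S_+=\int_0^{t_0}\mu(t)\,dt\le a\int_0^b\mu\sin\mu\,d\mu\le\frac{\sin b-b\cos b}{1-4\epsilon}.\tag{B.2}$$

**Step 3: a lower bound on $S_+$.** Let
$$\varsigma(x)=\pi\mathbf 1\{\cos(mx+\omega)>\cos b\}-b=\sum_{k\ge1}\frac{2\sin kb}k\cos k(mx+\omega).$$
The functions $e^{ikmx}q(x)$ have no negative frequencies. Choose $\omega$ so that $e^{i(m\zeta+\omega)}q(\zeta)>0$. Using $|\sin kb|\le k\sin b$, we get
$$\int P\varsigma q=\sum_{k\ge1}\frac{2\sin kb}k\operatorname{Re}\big(e^{ik(m\zeta+\omega)}q(\zeta)\big)\ge(1-2\epsilon)\sin b.$$
The left side is at most $(\pi-b)S_++bS_-\le(\pi+(\kappa-1)b)S_+$. With (B.2), this gives
$$1-6\epsilon\le\Phi(b):=\big(1+(\kappa-1)b/\pi\big)(1-b\cot b).$$
The function $\Phi$ is a product of nonnegative increasing convex functions, so it is convex. Also $\Phi(0)=0$, and $\Phi(\beta)=1$ by the definition of $\beta$. Thus $\Phi(b)\le b/\beta$, which proves the lemma. □

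We now complete the proof of the proposition. If a harmonic function in a half-plane is bounded by $M$, its horizontal derivative at height $t$ is at most $2M/(\pi t)$ in absolute value. For $y\ge4/m$, apply this to $\arg G$ in the half-plane $\operatorname{Im}\zeta>\sqrt{y/m}$. Lemma B.1 and the Cauchy–Riemann equations give
$$\big|\partial_y\log|G(iy)|\big|\le\frac{2\theta}y+\frac C{y\sqrt{my}}.$$
Hence $|G(iy)|\lesssim(my)^{2\theta}|G(4i/m)|$.

The lemma also gives $|\arg G(4i/m)|\le\pi/2-\beta/2$. Since $P_{iy}(x)\sin^2(x/2)\le\frac12\sinh y$, equation (B.1) yields
$$|G(4i/m)|\lesssim\operatorname{Re}G(4i/m)\lesssim K(0,0)/m\lesssim1.$$
For $4/m\le y\le\pi$ we have $P_{iy}\gtrsim1/y$ on $\{|x|\le y\}$. Therefore
$$\int_{y/2\le|x|\le y}K(0,x)^2\lesssim(my)^{2\theta}/y.$$
By Cauchy–Schwarz, this annulus contributes at most a constant times $(my)^\theta\min\{1,|S|/y\}^{1/2}$ to $\int_S|K(0,\cdot)|$. The arc $|x|\le8/m$ contributes $O(1)$. Summing over dyadic $y$ and using $0<\theta<1/2$ proves the proposition. □

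## B.2. Proof of Proposition 3.3

**Step 1: the density.** Write $(1-z)^\vartheta=1-\sum_{k\ge1}b_kz^k$, where $b_k>0$, $b_k\asymp k^{-1-\vartheta}$ and $\sum b_k=1$. With $z=e^{ix}$, define
$$A(z)=1-\sum_{k=1}^d\Big(1-\frac k{d+1}\Big)b_kz^k,\qquad E(z)=1-\alpha z^{N+1}.$$
The polynomial $A$ is a Fejér mean of $(1-z)^\vartheta$. It therefore maps the closed unit disc into the open convex sector $|\arg|<\pi\vartheta/2$, and in particular has no zeros there. The bounds on $b_k$ give
$$A(1)\asymp d^{-\vartheta},\qquad 0\le-A'(1)\lesssim d^{1-\vartheta},\qquad |A(e^{ix})|\lesssim d^{-\vartheta}+|x|^\vartheta.\tag{B.3}$$
On the circle, put
$$u=z^m\,\frac{\bar E}E\cdot\frac{\bar A/A-\cos\pi\vartheta}{\sin\pi\vartheta}.$$
We have $|e^{it}-\cos\pi\vartheta|<\sin\pi\vartheta$ for $|t|<\pi\vartheta$, so $|u|<1$. The function $u$ has only frequencies $\ge N-d$.

Let $\beta_1$ correspond to $\kappa_1$ in (2.1). Take the bounded harmonic function in the disc with boundary values $\kappa_1$ on $\{|\arg|<\beta_1\}$ and $1$ elsewhere, and divide it by its value at zero. The result is $W(v)=1+\sum_{k\ge1}w_k(v^k+\bar v^k)$, with
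$$w_1=\frac{(\kappa_1-1)\sin\beta_1}{\pi+(\kappa_1-1)\beta_1}=\cos\beta_1=\sin\pi\vartheta.$$
Define
$$w^\circ=\frac{1-\alpha^2}{|E|^2},\qquad w=W(u)\,w^\circ.$$
The function $w$ is smooth and satisfies the stated ratio bound. Each $u^k/|E|^2$ with $k\ge1$ has only frequencies $\ge m-d$. So $w-w^\circ$ has no frequencies of absolute value below $m-d$. In particular, $\int w=\int w^\circ=1$.

**Step 2: the kernel at zero.** Let $\phi=\operatorname{Re}(ie^{-iDx}EA)$. This is an odd element of $\mathcal P_D$, and $\phi-\sin Dx\in\mathcal P_{D-1}$. We have
$$w\phi=(1-\alpha^2)\operatorname{Re}\big[W(u)\,ie^{-iDx}A/\bar E\big].$$
Inside the bracket, the terms $1+w_1u$ of $W(u)$ contribute
$$i\big(e^{-iDx}A/\bar E+e^{iDx}\bar A/E\big)-i\cos(\pi\vartheta)\,e^{iDx}A/E.$$
The first summand is purely imaginary, and the second has only frequencies $\ge D$. The terms $u^k$ with $k\ge2$ contribute only frequencies $\ge D+N-2d$. The terms $\bar u^k$ with $k\ge1$ contribute only frequencies $\le-D-N+2d$. Since $2d\le N$, the function $w\phi$ is orthogonal to $\mathcal P_{D-1}$.

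It follows that $\phi(x)/\sin(x/2)\in\mathcal P_N$ is orthogonal in $L^2(w)$ to every element of $\mathcal P_N$ that vanishes at zero. Hence
$$K(0,x)=c_m\,\phi(x)/\sin(x/2)$$
for some constant $c_m$. By (B.3), $\phi'(0)=D(EA)(1)-(EA)'(1)\asymp md^{-\vartheta}$. Since $K(0,0)\asymp m$, we get $c_m\asymp d^\vartheta$. Now (3.1) follows from (B.3) and $|K|\lesssim m$.

**Step 3: the leverage function.** The polynomials $z^k$ for $0\le k\le N$ and $z^k\bar E/\sqrt{1-\alpha^2}$ for $N<k<m$ are orthonormal in $L^2(w^\circ)$. Multiplied by $z^{-N}$, they form a basis of the complexification of $\mathcal P_N$. The corresponding kernel $K^\circ$ therefore satisfies
$$K^\circ(x,x)=N+1+\frac{N|E|^2}{1-\alpha^2},$$
and the Fourier coefficients of $K^\circ(x,\cdot)$ are uniformly bounded.

The reproducing properties of the two kernels give
$$K^\circ(x,x)-K(x,x)=\int(w-w^\circ)K^\circ(x,\cdot)K(x,\cdot).$$
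By Step 1, only the $2d$ outermost Fourier coefficients of $K^\circ(x,\cdot)$ contribute to this integral. Cauchy–Schwarz bounds it by $O(\sqrt{dm})=o(m)$. This proves (3.2).

**Step 4: resonance.** Use $\cos((N+1)x)=\cos Nx-2\sin(x/2)\sin Dx$ and the orthogonality in Step 2. This gives
$$\int wK(0,x)\cos((N+1)x)=1-2c_m\int w\phi^2.$$
Since $\int\phi^2\ge1/2$, the right side is at most $-cd^\vartheta$ for large $m$. Finally, $\int wK(0,\cdot)=1$, and $\int|K(0,\cdot)|\lesssim d^\vartheta$ by (3.1). Substituting (3.2) into the integral in (3.3) completes the proof. □
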